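# Decentralized Static Output Feedback for Switched T-S Systems with Small Constant Delays: An Exact Condition and Undecidability at Order One

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how far decentralized static output feedback design for switched Takagi-Sugeno (T-S) networks under arbitrary switching can be extended when modes and measurements reach the controllers with small constant delays. Memberships are treated as exogenous rate-bounded signals. We prove that the loop is exponentially stable, uniformly over switching laws and small delays, if and only if a delay-free averaged system is. For independently switching subsystems with one mode delay each and no measurement delay, the averaged system reduces to finitely many modes. When two delays act on one switching law, the property becomes undecidable, even with a fixed number of modes. This holds for a first-order single-input single-output loop, and for two first-order subsystems with a common switching law and mode delays only. For first-order plants with a delayed mode, the existence of suitable gains is a linear program if the measurements share one delay, and is undecidable if they have two. Explicit families with ten modes (analysis) and twenty modes (design) show that no finite system of linear or bilinear matrix inequalities is necessary and sufficient.**

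## I. INTRODUCTION

Power grids, water networks and traffic systems are commonly modelled as interconnected subsystems, each with several operating modes and a local controller. Jabri, Belkhiat, Guelton and Manamanni [1] proposed Linear Matrix Inequality (LMI) conditions for such networks, with T-S subsystems, switched non-PDC static output feedback and arbitrary switching. Their controllers know the active mode and the output instantly. They leave asynchronous switching as future work.

Delayed mode information has mostly been studied through sufficient conditions with an average dwell time [2], [3]. Without a dwell time, the three factors of the crossing term $BKC$, which is the main difficulty in [1], may belong to different modes at all times. We show that this places a definite limit on any extension of [1]:

- Stability for all small constant delays is equivalent to stability of an averaged system (Theorem 1). In the setting of [1] with one mode delay per subsystem, its modes are cycles of the original modes (Corollary 1).
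- With two delays on one switching law, verifying a given controller is undecidable for first-order subsystems (Theorem 2).
- For first-order plants with a delayed mode, design is a linear program with one measurement delay and undecidable with two (Theorem 3).
- In these undecidable cases no finite matrix inequality condition is exact, already for ten modes in analysis and twenty in design (Corollary 2).

Several barriers are known for delay-free systems. Static output feedback stabilization is NP-hard [4]. Boundedness of switched linear systems is undecidable in discrete time [5], and in continuous time from dimension 94 on [6]. Algebraic obstructions to LMI descriptions appear in [7], [8]. Our results concern exponential stability of first-order systems, whose delay-free analysis only requires checking one sign per mode.

Two earlier works are close in method. Chitour, Mazanti and Sigalotti [9] use the lattice generated by rationally independent delays to study switched difference equations. Wang and Navascués [10] use tilings to prove that the minimal energy of planar stationary fields is undecidable, and that their nearest-neighbour marginals form a non-semialgebraic set for alphabets of at least 2947 letters. We also rely on the simulation theorem of [11], [12] and on the classical idea of forcing a grid by a diagonal signal. The contributions here are the reduction of small-delay stability to stationary fields, a ten-tile inequality that tolerates tiling errors, and the design dichotomy.

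Section II states the problem and the preliminary lemmas. Section III contains the main results, Section IV gives the ten-mode example, and Section V concludes.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider the class of [1] without disturbances; for $i=1,\dots,n$:

$$\dot x_i=A_i^{\sigma_i}x_i+B_i^{\sigma_i}u_i+\sum_{\alpha\ne i}F_{i\alpha}^{\sigma_i}x_\alpha,\qquad y_i=C_i^{\sigma_i}x_i. \tag{1}$$

Each matrix is a convex combination of constant matrices, weighted by the memberships of the active mode. The switching law $\sigma=(\sigma_1,\dots,\sigma_n)$ is any piecewise constant map from $\mathbb R$ to a finite set $S$. This set is the product of the local mode sets for independent switching, as in [1], and the diagonal for a common switching law.

The membership vector $h$ ranges over the set $\mathcal H$ of all Lipschitz membership signals obeying fixed lower bounds $\dot h_s\ge\lambda_s$, with $\lambda_s\le0$. The memberships of each mode sum to one, so their Lipschitz constants are uniformly bounded. Hence $\mathcal H$ is shift-invariant and compact for locally uniform convergence. All our negative results use one rule per mode, so $h$ plays no role in them.

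Let $\tau=(\tau_1,\dots,\tau_d)$ be constant delays, and put $\tau_0=0$. The non-PDC controllers are

$$u_i(t)=G_i^{\hat\sigma_i(t)}\hat y_i(t),\qquad G_i^j=K_i^j(X_i^j)^{-1}, \tag{2}$$

where $K_i^j$ and $X_i^j>0$ are T-S combinations. The signal $\hat\sigma_i$ is $\sigma_i$ delayed by one of the $\tau_k$, and each component of $\hat y_i$ is the corresponding component of $y_i$ delayed by one of the $\tau_k$. The assignment of indices $k$ to signals is fixed.

**Notations**: For a signal $f$, write $f^\tau(t)=(f(t-\tau_0),\dots,f(t-\tau_d))$. Let $p^{\sigma,\tau}(t)$ be the probability vector on $S^{d+1}$ concentrated at $\sigma^\tau(t)$. Distances between probability laws are in total variation. The vectors $e_1,\dots,e_d$ are the standard basis of $\mathbb Z^d$.

The closed loop is the case $p=p^{\sigma,\tau}$ of

$$\dot x(t)=\sum_{w\in S^{d+1}}p_w(t)\sum_{k=0}^dM_k\big(w,h^\tau(t)\big)\,x(t-\tau_k), \tag{3}$$

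for suitable matrices $M_k$ that are continuous in their second argument.

**Definition 1**: For a given $\tau$, the loop is *uniformly exponentially stable* (UES) if there are $\Gamma,\gamma>0$ such that $|x(t)|\le\Gamma e^{-\gamma t}\|\varphi\|_\infty$ for all $t\ge0$, all $\sigma$, all $h\in\mathcal H$ and all continuous initial functions $\varphi$. It is *delay tolerant* if, for some $\tau^*>0$, it is UES with the same constants for all $\tau\in[0,\tau^*]^d$.

**Problem 1**: Decide whether given controllers (2) make (1) delay tolerant (*analysis*), and whether such controllers exist (*design*).

A *stationary field* is a random map $\omega:\mathbb Z^d\to S$ whose law is invariant under translations. Let $\Pi$ be the set of laws of $(\omega(0),\omega(-e_1),\dots,\omega(-e_d))$ over all stationary fields. It is convex and compact. The *averaged system* is

$$\dot x=\bar M\big(\pi(t),h(t)\big)x,\qquad \bar M(\pi,h)=\sum_w\pi_w\sum_{k=0}^dM_k\big(w,(h,\dots,h)\big), \tag{4}$$

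where $\pi(\cdot)$ is any measurable map into $\Pi$.

***Lemma 1***: Let $x^\nu$ solve (3) on $[0,T]$ with data $p^\nu,h^\nu,\tau^\nu$ and initial functions $\varphi^\nu$ bounded by 1. Suppose that $p^\nu$ converges weak-* and that $h^\nu$ converges locally uniformly. Suppose also that either $\tau^\nu\to0$ and $\varphi^\nu(0)$ converges, or $\tau^\nu$ and $\varphi^\nu$ do not depend on $\nu$. Then $x^\nu$ converges uniformly on $[0,T]$ to the solution for the limiting data.

**Proof**: By Gronwall's inequality, the $x^\nu$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Along any uniformly convergent subsequence, the factors multiplying $p_w^\nu$ converge in $L_1$. We can therefore pass to the limit in the integral form of (3). Uniqueness of solutions finishes the proof. ∎

***Lemma 2***:

(a) Let $\tau_1,\dots,\tau_d>0$ be rationally independent, $\pi\in\Pi$ and $\eta>0$. There is a periodic switching law, of period less than $\eta$, for which the mean of $p^{\sigma,\tau}$ over a period is within $\eta$ of $\pi$.

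(b) If $\tau^\nu\to0$ and $p^{\sigma^\nu,\tau^\nu}\to p$ weak-* on $[0,T]$, then $p(t)\in\Pi$ almost everywhere.

**Proof**: (a) Take a field realizing $\pi$ and a large integer $L$. Approximate its law on the box $\{0,\dots,L-1\}^d$, within $1/L$, by the uniform law on a list of configurations $f_0,\dots,f_{R-1}$. Form a cyclic word of length $Q=RL^d$ by writing $f_r(z)$ at position

$$rL^d+z_1+z_2L+\dots+z_dL^{d-1}.$$

If all $z_k\ge1$, the letter $L^{k-1}$ places earlier is $f_r(z-e_k)$. Hence the empirical law of the letters at positions $(j,j-1,j-L,\dots,j-L^{d-1})$ is within $(d+1)/L$ of $\pi$.

Let $\sigma$ spell this word with period $P$, each letter lasting $P/Q$. By Kronecker's theorem, we can choose $P<\eta$ so that each $\tau_k/P$ is within $1/(LQ)$ of $L^{k-1}/Q$ modulo 1. Each of these rounding errors affects at most a fraction $1/L$ of the time. The total error is thus at most $(2d+1)/L$.

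(b) Let $t$ be uniform in an interval $J\subset[0,T]$, and put $\omega^\nu(z)=\sigma^\nu(t+z\cdot\tau^\nu)$. Translation by $e_k$ changes the law of $\omega^\nu$ by at most $\tau_k^\nu/|J|$, so every weak limit point is stationary. Hence the mean of $p$ over $J$ belongs to $\Pi$. Shrink $J$ to a Lebesgue point of $p$. ∎

**Tiles**: A *tile set* is a finite set of triples $s=(s_0,s_1,s_2)$ of colours. For a map $\omega$ from $\mathbb Z^2$ to tiles, the colour of the cell $z$ is $\kappa(z)=\omega(z)_0$. The cell is *faulty* if

$$\omega(z)\ne\big(\kappa(z),\kappa(z+e_1),\kappa(z+e_2)\big).$$

A *tiling* is a map with no faulty cell. For a stationary field of tiles, put

$$\chi_0=\omega(0)_0,\quad\chi_1=\omega(-e_1)_1,\quad\chi_2=\omega(-e_2)_2,\quad q=\mathbb P(\chi_0,\chi_1,\chi_2\text{ are not all equal}).$$

By stationarity, $\chi_k$ has the law of $\omega(0)_k$, and each cell is faulty with probability at most $2q$.

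Write the cell $-(r+j)e_1+je_2$ as $(r,j)$, and call $r$ its *row*. The tile at $(r,j)$ then lists the colour of that cell and those of its *parents* $(r-1,j)$ and $(r-1,j+1)$. Our basic tile set has four colours and ten tiles:

$$\mathcal T_0=\{\mathsf{IEE},\ \mathsf{III},\ \mathsf{OEX},\ \mathsf{OXE},\ \mathsf{OIO},\ \mathsf{OOI},\ \mathsf{OOO},\ \mathsf{XOI},\ \mathsf{EIO},\ \mathsf{EOO}\}.$$

Call the colours $\mathsf X$ and $\mathsf E$ *marked*. Every tile has two properties:

- **(P1)** Its parents are both marked or both unmarked.
- **(P2)** If its parents are $\mathsf{EE}$ or $\mathsf{II}$, its own colour is $\mathsf I$.

For $N\ge3$, the *$N$-grid* is the colouring with periods $(N-1,0)$ and $(0,N)$ whose row $0$ repeats $\mathsf{XE}^{N-1}$ and whose row $r$ repeats $\mathsf{OI}^{N-1-r}\mathsf O^r$, for $1\le r\le N-2$. Comparing consecutive rows shows that it is a tiling by $\mathcal T_0$. A *block of length $\ell$* is a row segment $\mathsf{XE}^{\ell-1}$ that is followed by an $\mathsf X$.

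A tile set *covers* $\mathcal T_0$ if each of its colours has a *type* in $\{\mathsf X,\mathsf E,\mathsf I,\mathsf O\}$ and the types of each tile form a tile of $\mathcal T_0$. Marks and blocks then refer to types. For $0<\theta\le1/3$, define

$$g_s=\frac{\theta}{60}\Big[(2\theta-\theta^2)\,\mathbf 1\{s_0\text{ is marked}\}-\mathbf 1\{s_0\text{ has type }\mathsf X\}-\theta^2\Big], \tag{5}$$

and write $\mathbb Eg=\mathbb Eg_{\omega(0)}$. One period of the $N$-grid has $N(N-1)$ cells, of which $N$ are marked and one is $\mathsf X$. Hence the mean of $g$ on this grid is

$$-\frac{\theta\,(\theta N-1)^2}{60N(N-1)}. \tag{6}$$

***Lemma 3***: For every tile set covering $\mathcal T_0$, every stationary field satisfies $\mathbb Eg\le7q/9$. If $q=0$ and $\mathbb Eg=0$, then $1/\theta$ is an integer and blocks of length $1/\theta$ occur with positive probability.

**Proof**: Put $L=\lfloor2/\theta\rfloor+1$. For a marked cell, let $\ell$ be the length of the block containing it, if there is such a block and it is shorter than $L$. Otherwise put $\ell=L$.

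Call a marked cell $(r,j)$ *clean* if no cell $(r',j')$ with $r<r'\le r+L$ and $|j'-j|\le L$ is faulty. Since $L\le7/(3\theta)$ and $2L+1\le5/\theta$,

$$\delta:=\mathbb P(\text{marked and not clean})\le2qL(2L+1)\le\frac{70q}{3\theta^2}. \tag{7}$$

Let $(r,j)$ be clean, and consider the window $|j'-j|\le L$. By (P1), each of the rows $r,\dots,r+L-1$ is entirely marked or entirely unmarked in this window.

Row $r$ contains $\ell-1$ consecutive $\mathsf E$'s in the window. This is clear if $\ell<L$. If $\ell=L$, take the run of $\mathsf E$'s that contains the cell or starts just after it. This run either reaches the edge of the window or belongs to a block of length at least $L$, so it has at least $L-1$ cells in the window.

By (P2), row $r+k$ then contains $\ell-1-k$ consecutive $\mathsf I$'s in the window, for $1\le k\le\ell-2$. Thus the cells $(r+k,j)$ are unmarked for these $k$. It follows that the events "$(-k,0)$ is clean and its $\ell$ exceeds $k+1$", for $k\ge0$, are pairwise disjoint. Summing their probabilities gives

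$$\mathbb E[\ell-1;\text{clean}]\le1. \tag{8}$$

A block of length $\ell$ has $\ell$ cells, one of which is $\mathsf X$. Stationarity along rows therefore gives

$$\mathbb P(\text{type }\mathsf X)\ge\mathbb E[1/\ell;\ \text{clean},\ \ell<L]. \tag{9}$$

Put $\Delta(\ell)=(\theta\ell-1)^2/\ell$ for $\ell<L$, and $\Delta(L)=\theta^2L-2\theta>0$. From (5) and (9),

$$\frac{60}{\theta}\,\mathbb Eg\le2\theta\delta-\mathbb E[\Delta(\ell);\text{clean}]-\theta^2\big(1-\mathbb E[\ell-1;\text{clean}]\big).$$

By (8), both subtracted terms are nonnegative, so (7) gives $\mathbb Eg\le7q/9$. If $q=\mathbb Eg=0$, both terms vanish. Then clean cells have positive probability and satisfy $\Delta(\ell)=0$, that is, $\ell=1/\theta<L$. ∎

We use the following published result. Recall that Wang tiles are unit squares with coloured edges, and that adjacent edges must agree.

***Simulation theorem*** [11], [12]: Let $Y\subset\{0,1\}^{\mathbb Z}$ be the set of sequences avoiding a recursively enumerable list of words. There is a finite set of Wang tiles, each labelled 0 or 1, whose tilings of the plane have as label arrays exactly the arrays $(r,j)\mapsto y(j)$ with $y\in Y$.

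For a recursively enumerable set $W\subset\{3,4,\dots\}$, put

$$\Theta_W=\{1/N:\ N\ge3\text{ an integer},\ N\notin W\}.$$

***Lemma 4***: For each such $W$ there is a tile set $\mathcal T_W$ covering $\mathcal T_0$, with $\mathcal T_\emptyset=\mathcal T_0$, such that for $0<\theta\le1/3$:

(a) if $\theta\notin\Theta_W$, every stationary field satisfies $\mathbb Eg<q$;

(b) if $\theta\in\Theta_W$, some stationary field satisfies $\mathbb Eg=q=0$.

**Proof**: We construct a cover with two properties. For $N\in W$, no tiling contains a block of length $N$. For $N\notin W$, some tiling has the $N$-grid as its array of types. If $W$ is empty, $\mathcal T_0$ has both properties.

Otherwise, apply the simulation theorem to the words $10^{N-1}1$, $N\in W$. A colour is a pair consisting of a type and a Wang tile, where type $\mathsf X$ requires label 1 and type $\mathsf E$ requires label 0. A tile is a triple of colours whose types form a tile of $\mathcal T_0$ and whose Wang tiles fit together at positions $(r,j)$, $(r-1,j)$, $(r-1,j+1)$. These positions include a vertical and a horizontal adjacency. A tiling is therefore a $\mathcal T_0$ tiling superposed on a Wang tiling.

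A block of length $N$ forces the labels $10^{N-1}1$, so it cannot occur for $N\in W$. For $N\notin W$, the periodic repetition of $10^{N-1}$ belongs to $Y$ and is compatible with the $N$-grid. This proves both properties.

Part (a) now follows from Lemma 3. For (b), let $\theta=1/N$. The tilings whose types form a translate of the $N$-grid are a nonempty compact translation-invariant set. This set carries an invariant probability measure, for which $q=0$, and $\mathbb Eg=0$ by (6). ∎

## III. EXACT CONDITIONS AND LIMITS OF LMI BASED DESIGN

The first theorem eliminates the delays from Problem 1.

***Theorem 1***: The loop (1)-(2) is delay tolerant if and only if the averaged system (4) is UES. Moreover, suppose that there is one rule per mode and that $\bar M(\pi)$ is singular for some $\pi\in\Pi$. Then the loop fails to be UES for every rationally independent vector of positive delays.

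**Proof**:

***Sufficiency***: Choose $T\ge2$ so that solutions of (4) with $|x(0)|\le1$ satisfy $|x|\le1/4$ on $[T-1,T]$. We claim that, for all small $\tau$, closed-loop solutions with $\|\varphi\|_\infty\le1$ satisfy $|x|\le1/2$ on $[T-1,T]$.

If not, take counterexamples with $\tau^\nu\to0$, and extract a subsequence along which $p^{\sigma^\nu,\tau^\nu}$, $h^\nu$ and $\varphi^\nu(0)$ converge. By Lemmas 1 and 2(b), the solutions converge to a solution of (4), which contradicts the choice of $T$.

The classes of switching laws and memberships are shift-invariant, so the claim can be iterated. With Gronwall's bound on each interval, this gives constants $\Gamma,\gamma$ independent of $\tau$.

***Necessity***: Let $\pi(\cdot)$ be piecewise constant on $[0,T]$, and choose rationally independent vectors $\tau^\nu\to0$. On each piece, use the switching law of Lemma 2(a) with $\eta=1/\nu$. The junctions affect a set of times whose measure tends to zero, so $p^{\sigma^\nu,\tau^\nu}\to\pi(\cdot)$ weak-*. By Lemma 1, the bound $\Gamma e^{-\gamma t}$ passes to (4). It extends to measurable $\pi(\cdot)$ by approximation and Lemma 1.

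***Singular case***: If $\bar M(\pi)v=0$ with $v\ne0$, then $x\equiv v$ solves (3) with $p\equiv\pi$, for every $\tau$. For rationally independent $\tau$, Lemmas 1 and 2(a) show that it is a uniform limit of closed-loop solutions on every $[0,T]$. This excludes UES. ∎

In particular, a first-order loop with one rule per mode is delay tolerant exactly when $\bar M(\pi)<0$ for all $\pi\in\Pi$.

***Corollary 1***: Suppose that the subsystems switch independently, that controller $i$ receives its mode with its own delay $\tau_i$, and that outputs are not delayed. The loop is delay tolerant if and only if the following delay-free network is UES under arbitrary switching. The modes of subsystem $i$ are the cycles $(j_1,\dots,j_r)$ of $r\ge1$ distinct original modes. With $j_0=j_r$, their dynamics are

$$\dot x_i=\frac1r\sum_{k=1}^r\Big[\big(A_i^{j_k}+B_i^{j_k}G_i^{j_{k-1}}C_i^{j_k}\big)x_i+\sum_{\alpha\ne i}F_{i\alpha}^{j_k}x_\alpha\Big].$$

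**Proof**: Block row $i$ of $\bar M$ depends only on the joint law of the $i$th local mode at $0$ and at $-e_i$. This law has equal marginals. Conversely, any $n$ laws with equal marginals occur together: take independent stationary Markov chains $\xi^i$ with these pair laws, and put $\omega(z)=(\xi^1(z_1),\dots,\xi^n(z_n))$.

By cycle decomposition, the laws with equal marginals are the convex combinations of uniform laws on simple cycles. Thus (4) is the convexification of the stated network. By fast switching and Lemma 1, convexification does not affect UES. ∎

*Remark 1*: The crossing terms are the only obstacle. If all $B_i$ and $C_i$ are mode-independent, then $\bar M$ is a convex combination of the delay-free closed-loop matrices, so delay-free UES implies delay tolerance. Otherwise this can fail. For $\dot x=-x+\sigma u$ and $u=-2\sigma(t-\tau_1)x$ with $\sigma=\pm1$, the delay-free rate is $-3$, whereas the two-cycle has rate $+1$.

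We now let two delays act on one switching law. From here on there is one rule per mode, the modes are tiles, and the colours are numbered by distinct positive integers.

***Theorem 2***: Let $W\subset\{3,4,\dots\}$ be recursively enumerable, $S=\mathcal T_W$ and $0<\theta\le1/3$. Consider either of the following loops.

(a) The first-order loop

$$\dot x=a_\sigma x+b_\sigma u,\qquad y=c_\sigma x,\qquad u(t)=k_{\sigma(t-\tau_1)}\,y(t-\tau_2), \tag{10}$$

with $(b_s,k_s,c_s)=(s_0,s_1,s_2)$ and $a_s=g_s-(s_0^3+s_1^3+s_2^3)/3$.

(b) Two first-order subsystems with a common switching law and mode delays only; for $i=1,2$:

$$\dot x_i=a_{i,\sigma}x_i+b_\sigma u_i+4x_{3-i},\qquad u_i(t)=k_{i,\sigma(t-\tau_i)}\,x_i(t), \tag{11}$$

with $b_s=s_0$, $k_{i,s}=8s_i$ and $a_{i,s}=g_s-4s_0^2-4s_i^2-4$.

Without delays, $|x|^2$ is a strict common Lyapunov function for every $\theta$. The loop is delay tolerant if and only if $\theta\notin\Theta_W$. For $\theta\in\Theta_W$, it fails to be UES for every rationally independent pair of positive delays.

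**Proof**:

***Loop (a)***: Since $\chi_k$ has the law of $\omega(0)_k$,

$$\bar M(\pi)=\mathbb Eg-\mathbb E\Big[\frac{\chi_0^3+\chi_1^3+\chi_2^3}{3}-\chi_0\chi_1\chi_2\Big].$$

The bracket equals $\frac16(\chi_0+\chi_1+\chi_2)\sum_{k<l}(\chi_k-\chi_l)^2$. It vanishes when the three colours agree and exceeds 1 otherwise. Hence $\bar M(\pi)\le\mathbb Eg-q$, with equality when $q=0$. By Lemma 4, $\bar M$ is negative on $\Pi$ if $\theta\notin\Theta_W$, and vanishes somewhere on $\Pi$ otherwise. Theorem 1 applies.

***Loop (b)***: Here

$$x^T\bar M(\pi)x=(\mathbb Eg)|x|^2-4\sum_{i=1}^2\mathbb E(\chi_0-\chi_i)^2\,x_i^2-4(x_1-x_2)^2.$$

Put $q_i=\mathbb P(\chi_i\ne\chi_0)$. Then $q_i\le1$, $q_i\le\mathbb E(\chi_0-\chi_i)^2$ and $q\le q_1+q_2$. Since $4x_i^2+2(x_1-x_2)^2\ge|x|^2$,

$$x^T\bar M(\pi)x\le(\mathbb Eg)|x|^2-\sum_{i=1}^2q_i\big[4x_i^2+2(x_1-x_2)^2\big]\le(\mathbb Eg-q)|x|^2.$$

If $\theta\notin\Theta_W$, Lemma 4(a) and the compactness of $\Pi$ show that (4) is UES. If $\theta\in\Theta_W$, the field of Lemma 4(b) gives $\bar M(\pi)(1,1)^T=0$. Theorem 1 applies again.

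***Delay-free loops***: In mode $s$, the same estimates hold with $(\chi_0,\chi_1,\chi_2)=s$. If the three colours of $s$ agree, its types are $\mathsf{III}$ or $\mathsf{OOO}$, so $g_s<0$. Otherwise $g_s-1<0$. ∎

A designer might hope to avoid these hard instances by choosing other gains. For first-order plants with a delayed mode, the next theorem shows that this works with one measurement delay and fails with two.

***Theorem 3***:

(a) Consider a first-order plant $\dot x=a_\sigma x+B_\sigma u$, $y=C_\sigma x$, with any numbers of inputs and outputs, and the controller $u(t)=K_{\sigma(t-\tau_1)}y(t-\tau_2)$. Delay tolerant gains exist if and only if there are a matrix $K$ and scalars $v_s$ such that

$$a_s+B_sKC_{s'}+v_s-v_{s'}<0\qquad\text{for all }s,s'\in S. \tag{12}$$

In that case the constant gain $K$ is delay tolerant.

(b) Let $W$ be as in Theorem 2. There is a first-order plant with one input, two outputs, $2|\mathcal T_W|$ modes and coefficients in $\mathbb Q[\theta]$ that has the following property for $0<\theta\le1/3$. Delay tolerant gains for the controller

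$$u(t)=k^1_{\sigma(t-\tau_3)}\,y^1(t-\tau_1)+k^2_{\sigma(t-\tau_3)}\,y^2(t-\tau_2) \tag{13}$$

exist if and only if $\theta\notin\Theta_W$. For $\theta\in\Theta_W$, no gains give UES at any rationally independent triple of positive delays.

**Proof**:

***Part (a)***: If (12) holds, average it with $(s,s')=(\omega(0),\omega(-e_2))$. The terms $v_s-v_{s'}$ cancel, so $\bar M<0$ on $\Pi$.

If (12) is infeasible, the theorem of the alternative for strict linear inequalities gives a probability law $\mu$ on pairs $(s,s')$, with equal marginals, such that

$$\sum\mu_{ss'}C_{s'}B_s=0,\qquad\sum\mu_{ss'}a_s\ge0.$$

On the lattice lines parallel to $e_2$, place independent stationary Markov chains for which $(\omega(z),\omega(z-e_2))$ has law $\mu$. This field is stationary, and $\omega(-e_1)$ is independent of $(\omega(0),\omega(-e_2))$. For any gains,

$$\bar M(\pi)=\mathbb Ea_{\omega(0)}+\operatorname{tr}\Big(\mathbb EK_{\omega(-e_1)}\;\mathbb E\big[C_{\omega(-e_2)}B_{\omega(0)}\big]\Big)\ge0.$$

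By Theorem 1, no gains are delay tolerant.

***Part (b)***: Suppose that $\mathcal T_W$ has $\rho-1$ colours. Let $S$ consist of two copies of it, with colours $1,\dots,\rho-1$ and $\rho+1,\dots,2\rho-1$. Identifying the copies preserves $g$ and cannot increase $q$, so Lemma 4(a) remains valid. Take $\dot x=a_\sigma x+b_\sigma u$ and $y^i=c^i_\sigma x$, with

$$b_s=s_0,\qquad c_s^i=s_i-\rho,\qquad a_s=g_s-2s_0^2-s_1^2-s_2^2+4\rho s_0.$$

Define $\chi_0,\chi_1,\chi_2$ from the restriction of the field to the plane $z_3=0$. For the constant gains $k^1=k^2=2$,

$$\bar M(\pi)=\mathbb Eg-\mathbb E(\chi_0-\chi_1)^2-\mathbb E(\chi_0-\chi_2)^2\le\mathbb Eg-q. \tag{14}$$

These gains are therefore delay tolerant when $\theta\notin\Theta_W$.

Now let $\theta\in\Theta_W$, and take the planar field of Lemma 4(b) in each copy. The quantity $\mathbb E[\chi_0(\chi_0-\rho)]$ is negative in the first copy and positive in the second. Some mixture of the two laws makes it zero, and this mixture still has $\mathbb Eg=q=0$. Thus

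$$\mathbb E\big[b_{\omega(0)}c^i_{\omega(-e_i)}\big]=0,\qquad i=1,2.$$

Both sides of (14) vanish for this field, so $\mathbb Ea_{\omega(0)}=0$ as well.

Place independent copies of this planar field on the planes $z_3=\text{const}$. The resulting field on $\mathbb Z^3$ is stationary, and $\omega(-e_3)$ is independent of the plane $z_3=0$. For arbitrary gains,

$$\bar M(\pi)=\mathbb Ea_{\omega(0)}+\sum_{i=1}^2\mathbb Ek^i_{\omega(-e_3)}\;\mathbb E\big[b_{\omega(0)}c^i_{\omega(-e_i)}\big]=0.$$

The last statement of Theorem 1 completes the proof. ∎

By a *finite matrix inequality condition* we mean the existence of finitely many real decision variables satisfying finitely many matrix equalities and inequalities, with entries rational in these variables and in the system data. This includes LMIs and bilinear inequalities of any size, with any slack matrices and tuning scalars.

***Corollary 2***: Consider the analysis problem for loops of the form (10) or (11), and the design problem for first-order plants with controller (13).

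(a) For some fixed number of modes, each problem is undecidable on rational data.

(b) No finite matrix inequality condition is necessary and sufficient for analysis with ten modes, or for design with twenty modes.

**Proof**: For (a), fix a recursively enumerable, nonrecursive set $W$. The instance with $\theta=1/N$ has rational data, and its answer is positive exactly when $N\in W$.

For (b), take $W=\emptyset$. The data are polynomial in $\theta$. By the Tarski-Seidenberg theorem, a finite matrix inequality condition holds on a subset of $(0,1/3]$ with finitely many connected components. The set $(0,1/3]\setminus\{1/3,1/4,\dots\}$ has infinitely many. ∎

*Remark 2*: Lemma 4 also lowers the alphabet size 2947 in [10] to 10. For $\mathcal T_0$, the quantity $\mathbb Eg-q_1-q_2$ is linear in the nearest-neighbour marginals, and its maximum is zero exactly for $\theta\in\Theta_\emptyset$. The set of these marginals is therefore not semialgebraic.

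## IV. NUMERICAL EXAMPLE

Take the loop (10) with $W=\emptyset$ and $(\mathsf X,\mathsf E,\mathsf I,\mathsf O)=(1,2,3,4)$. The ten modes are as follows.

| mode $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $b_s$ | 3 | 3 | 4 | 4 | 4 | 4 | 4 | 1 | 2 | 2 |
| $k_s$ | 2 | 3 | 2 | 1 | 3 | 4 | 4 | 4 | 3 | 4 |
| $c_s$ | 2 | 3 | 1 | 2 | 4 | 3 | 4 | 3 | 4 | 4 |
| $3(g_s-a_s)$ | 43 | 81 | 73 | 73 | 155 | 155 | 192 | 92 | 99 | 136 |

Here $60g_s=-\theta^3$ in modes 1 to 7, $60g_8=-\theta+2\theta^2-2\theta^3$, and $60g_9=60g_{10}=2\theta^2-2\theta^3$.

Without delays, the loop is UES for every $\theta\in(0,1/3]$. By Theorem 2, it is delay tolerant exactly when $1/\theta$ is not an integer.

The failure at $\theta=1/3$ can be checked by hand. Let $\tau_1=3\tau_2$, and repeat the modes $8,1,10,4,9,3$, each for a time $\tau_2$. This sequence spells the 3-grid. The three factors $b_{\sigma(t)}$, $k_{\sigma(t-\tau_1)}$ and $c_{\sigma(t-\tau_2)}$ agree at all times and take the successive values $1,3,2,4,2,4$.

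Their products sum to $172$ over a period. This cancels the sum $516/3$ of the terms $g_s-a_s$. The averaged rate is therefore $-\theta(3\theta-1)^2/360$, in agreement with (6), and it vanishes at $\theta=1/3$.

## V. CONCLUSION

We have characterized tolerance of small constant delays for the switched T-S networks of [1] under arbitrary switching. With independent modes, one mode delay per subsystem and no measurement delay, the question reduces without loss to a delay-free network whose modes are cycles. When two delays act on one switching law, exact analysis is undecidable for first-order subsystems. With a mode delay and two measurement delays, exact design is undecidable too. An extension of [1] that covers these cases by finitely many matrix inequalities must therefore be conservative.

The negative instances lie on the stability boundary and use fast switching. They do not exclude approximate tests, sufficient conditions or results under a dwell time. We leave open whether design is undecidable for higher-order subsystems with mode delays only.
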